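# Lottery Tickets in Overparameterised Linear Models: Support Recovery from $k\,\mathrm{polylog}(p)$ Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study iterative magnitude pruning (IMP), with one weight removed per round, in linear models trained by gradient flow. The support recovery theorem of Elesedy, Kanade and Teh needs at least as many samples as features. We show that it fails for general designs and prove a corrected version for Gaussian features. We then remove the restriction on the number of samples: with $p$ Gaussian features, IMP recovers the support of a $k$-sparse signal with entries of comparable size from $k\,\mathrm{polylog}(p)$ samples. The sample size is optimal up to logarithmic factors.

## 1 Introduction

Frankle and Carbin [8] observed that a dense neural network often has a sparse sub-network that can be trained alone to the accuracy of the whole. They found these *lottery tickets* by iterative magnitude pruning (IMP): train, delete the smallest weights, rewind the others and repeat.

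Elesedy, Kanade and Teh [6] studied this procedure, in the form of Algorithm 1, for the linear model $y=\Phi s+\xi$. Here $\Phi\in\mathbb R^{n\times p}$, the signal $s$ has support $S$ of size $k$, and the noise is sub-Gaussian with variance proxy $\sigma^2$. Their main theorem takes $T=\infty$ and $q\le p-k$. It asserts that, with probability $1-\delta$, no coordinate with $|s_i|\ge\gamma$ is pruned, provided that $\Sigma=\Phi^\top\Phi/n$ has the *orthogonal nullspace property* and

$$n\ge \frac{8\sigma^2}{\gamma^2\lambda}\log(2p/\delta),\tag{1}$$

where $\lambda$ is the least non-zero eigenvalue of $\Sigma$.

The property asks that the nullspace of $\Sigma$ be orthogonal to the cone $\{x:\|x_{S^c}\|_1\le\|x_S\|_1\}$. This cone contains $e_i$ and $e_i+e_j$ for $i\in S$ and every $j$, so it spans $\mathbb R^p$. The hypothesis therefore forces $n\ge p$. In practice, however, IMP is applied to overparameterised models. Does it find the support when $n\ll p$?

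We show that it does for Gaussian features. Our main result, Theorem 6, gives exact support recovery from

$$n\gtrsim \frac{\|s\|^2}{\gamma^2}\log^{14}(2p/\delta),\qquad \gamma=\min_{i\in S}|s_i|,$$

samples, even though the same data are reused in all $p-k$ rounds. It covers training to convergence on noiseless data. For finite $T$ it also covers noise with $\sigma^2$ up to $k\gamma^2/(T\,\mathrm{polylog}\,p)$. Proposition 7 shows that IMP needs the factor $\|s\|^2/\gamma^2$. We also give a counterexample to the theorem of [6], and recover its rate for Gaussian features when $n\ge2p$.

> **Algorithm 1: Iterative magnitude pruning**
>
> **Input:** data $(\Phi,y)$, training time $T\in(0,\infty]$, number of rounds $q<p$.
>
> 1. Set $A=\{1,\dots,p\}$.
> 2. Starting from $w=0$, run gradient flow on $\frac1{2n}\|\Phi w-y\|^2$ in the coordinates of $A$ for time $T$.
> 3. If $|A|=p-q$, return $\hat s=w$. Otherwise remove from $A$ the first index minimising $|w_j|$ over $A$, and go to step 2.

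### 1.1 Related Work

Much of the theory of lottery tickets, starting with [11], concerns the existence of good sub-networks rather than the output of IMP.

In linear models IMP is a form of recursive feature elimination [10], and is close to the backward greedy algorithm [4]. The nearest guarantee we know besides [6] is due to Ament and Gomes [1]. They prove that Algorithm 1 with $T=\infty$ recovers $S$ if $\Phi$ has full column rank and $\|\xi\|<\gamma\,\sigma_{\min}(\Phi)/2$. They name the rank condition as an important limitation, and change the algorithm to handle $n<p$.

For $n<p$, Wang, Leng and Dunson [16] analyse a single round of thresholding of the minimum-norm interpolator, with a sample size of order at least $k^2\log p$. Xie et al. [17] observe support recovery by IMP in experiments, while their generalisation bound concerns thresholded basis pursuit. We know of no earlier support recovery guarantee for Algorithm 1 with $n<p$. The lasso [15] and correlation thresholding [7] need fewer logarithms than we do. Our purpose is to understand IMP itself.

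Our proofs borrow several ideas. Tropp and Gilbert [14] analyse a greedy algorithm by comparing it with an oracle run. Conditioning a Gaussian matrix on linear observations is standard [2], and rotation invariance is used for one round in [16]. Comparing one large coordinate with a few typical ones appears in work on eigenvector delocalisation [12]. The alignment heuristic of Section 3 was formulated in [6].

### 1.2 Setup and Notation

The signal $s$ is fixed and $1\le k<p$. Indices outside $S$ are called *null*. The coordinates of $\xi$ are independent, centred and sub-Gaussian with variance proxy $\sigma^2$. Except in Example 1, $\Phi$ has independent $N(0,1)$ entries and is independent of $\xi$.

The columns of $\Phi$ are $\phi_1,\dots,\phi_p$. For $A\subseteq[p]$, let $\Phi_A$ be the corresponding sub-matrix, $G_A=\Phi_A\Phi_A^\top$, and $\Pi_A^\perp$ the projection onto the orthogonal complement of the range of $\Phi_A$. Restrictions $x_A$ of vectors are padded with zeros when convenient. Unmarked norms are Euclidean or operator norms.

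Let $A_m$ be the set of surviving indices when $m$ remain, and $w^m\in\mathbb R^p$ the weights trained on it. Thus $\hat s=w^{p-q}$. Solving the gradient flow gives, for $A=A_m$,

$$w^m_A=\Phi_A^\top F(G_A)\,y,\qquad F(t)=\frac{1-e^{-Tt/n}}{t}\ \ (t>0),\qquad F(0)=0.\tag{2}$$

We fix $\delta\in(0,1/2)$ and write $\ell=\log(2p/\delta)$. We put $Q(t)=\mathbb P(|Z|\ge t)$ for $Z\sim N(0,1)$. The letter $C$ denotes an absolute constant that may change between occurrences. Statements (G1)–(G4) are standard concentration estimates, collected in Lemma 8 of the appendix.

## 2 Warm Up: Adaptivity of IMP

The proof in [6] applies a concentration bound for a fixed sub-matrix to the sub-matrix selected by IMP. The selection depends on the noise, and this dependence can defeat the conclusion.

**Example 1 (Failure on a well-conditioned design).** Take $n=p$, $T=\infty$, $q=p-1$ and $s=e_1/6$. With $\alpha=1/(2\sqrt p)$, let

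$$\phi_1=\sqrt n\,e_1,\qquad \phi_j=\sqrt n\,(e_j-\alpha e_1)\quad(j\ge2).$$

Then $\|\Phi/\sqrt n-I\|\le1/2$, so $\Sigma\succeq I/4$. Let each $\xi_j$ equal $1$ with probability $2/3$ and $-2$ otherwise. This noise is centred with variance proxy $9/4$. For large $p$, all hypotheses of the theorem in [6] hold with $\gamma=1/6$.

While index $1$ survives, least squares fits exactly the rows indexed by $A$. Hence

$$\sqrt n\,w_j=\xi_j\quad(j\in A\setminus\{1\}),\qquad \sqrt n\,w_1=\frac{\sqrt p}{6}+\xi_1+\alpha\sum_{j\in A\setminus\{1\}}\xi_j.$$

With probability $1-e^{-\Omega(p)}$, the number of $j\ge2$ with $\xi_j=-2$ is within $p/18$ of $p/3$. On this event $\sqrt n\,w_1$ starts above $\sqrt p/12-3$. It would be at most $1-\sqrt p/9$ after all null indices with $\xi_j=1$ were removed. These go before any null index with $\xi_j=-2$, and each removal lowers $\sqrt n\,w_1$ by $\alpha<1$. So, unless index $1$ has already gone, $\sqrt n\,w_1$ enters $(-1,1)$ and index $1$ is then pruned. Thus $\hat s_1=0$ with probability tending to one.

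Some assumption beyond an eigenvalue bound is therefore needed. For Gaussian features we handle the dependence with the following device.

**Definition 2 (Protected run).** For $U\subseteq[p]$, the *$U$-protected run* is Algorithm 1 with the minimum in step 3 taken over $A\setminus U$.

If $U\subseteq A_m$, the protected run and the true run coincide down to size $m$. Protecting a single index already gives the rate (1) for tall designs.

**Proposition 3 (Tall designs).** Let $T=\infty$, $q\le p-k$ and $\gamma>0$, and let $k_0$ be the number of $i$ with $0<|s_i|<\gamma$. If $n\ge2p$ and $n\ge C(1+k_0+\sigma^2/\gamma^2)\ell$, then with probability at least $1-\delta$ we have $\hat s_i\ne0$ whenever $|s_i|\ge\gamma$.

*Proof.* With probability at least $1-3\delta/4$, (G2) holds and the singular values of $\Phi$ lie in $[\sqrt n/4,2\sqrt n]$, by (13).

Let $\tilde w$ be the weights of the $\{i\}$-protected run at size $m$. In each round of this run, the weights other than the $i$th come from regressing $\Pi_{\{i\}}^\perp y$ on the surviving vectors $\Pi^\perp_{\{i\}}\phi_j$. They are therefore functions of $(\phi_i,\xi,\Pi^\perp_{\{i\}}\Phi)$. Given these variables, the numbers $\phi_i^\top\phi_j/\|\phi_i\|$, $j\ne i$, are independent standard Gaussians. Moreover,

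$$\tilde w_i-s_i=\|\phi_i\|^{-2}\Big(\phi_i^\top\xi-\sum_{j\ne i}\phi_i^\top\phi_j\,(\tilde w_j-s_j)\Big).$$

A union bound over $i$ and $m$ shows that, outside a further event of probability $\delta/4$,

$$|w^m_i-s_i|\le C\sqrt{\ell/n}\,\big(\sigma+\|w^m-s\|\big)\qquad\text{for all } m\text{ and } i\in A_m.$$

Put $B=[p]\setminus A_m$. If $\|s_B\|\le\sigma$, then

$$\|w^m-s\|\le\|s_B\|+\|\Phi_{A_m}^+(\xi+\Phi_Bs_B)\|\le C\sigma.$$

In that case every surviving weight has error at most $\Delta:=C'\sigma\sqrt{\ell/n}$, for an absolute constant $C'$. The assumption on $n$ ensures that $2\Delta<\gamma$ and $2\Delta\sqrt{k_0}\le\sigma$.

Suppose inductively that $|s_j|\le2\Delta$ for all $j\in B$. Then $\|s_B\|\le\sigma$, so the error bound applies. If $m>k$, some null index survives. The pruned index $j$ then has $|w^m_j|\le\Delta$, and hence $|s_j|\le2\Delta$. This completes the induction. Every $i$ with $|s_i|\ge\gamma$ therefore survives, with $|\hat s_i-s_i|\le\Delta<\gamma$. ∎

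## 3 Pruning Heuristic of IMP

Define

$$u=y/\|y\|,\qquad a=\Phi^\top u,\qquad v_i=e_i-s_i\,s/\|s\|^2.$$

The *alignment heuristic* of [6] prunes in increasing order of $|a_j|$. Let $P_h$ be the set of the $h$ null indices with largest $|a_j|$, or all null indices if there are fewer than $h$.

The vector $v_i$ is the projection of $e_i$ onto $s^\perp$, and equals $e_i$ for null $i$. For every $w\in\mathbb R^p$,

$$w_i=\langle w,v_i\rangle+s_i\,\langle w,s\rangle/\|s\|^2.\tag{3}$$

When $m>n$, the independence used in Proposition 3 is lost. We replace it by a symmetry: rotating the protected features among themselves, while fixing $y$, changes no pruning decision. This gives bounds that do not deteriorate with the number of rounds.

**Lemma 4 (Delocalisation).** Let $T\in(0,\infty]$. With probability at least $1-\delta/2$, the following hold for every $m$ with $S\subseteq A_m$.

(a) For all $i\in A_m$, all $h\ge1$, all $W\subseteq A_m\cap P_h$ with $|W|\ge22\ell$, and all $\kappa\in\mathbb R$,

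$$|\langle w^m-\kappa a,v_i\rangle|\le54\sqrt\ell\,\frac h{|W|}\,\max_{j\in W}|w^m_j-\kappa a_j|.$$

(b) For all $i\in S$, $\ |\langle w^m,v_i\rangle|\le C\sqrt{\ell/k}\,\|w^m-s\|$.

*Proof.* **Symmetry.** Let $O$ be an orthogonal matrix fixing $s$ and every $e_j$ with $j\notin U$. Replacing $\Phi$ by $\Phi O$ preserves $y$, and preserves $G_A$ for every $A\supseteq U$. By (2), the weights $w$ trained on such an $A$ become $O^\top w$, and those outside $U$ are unchanged. So the $U$-protected run visits the same sets, and its weights are multiplied by $O^\top$.

Let $K=I-ss^\top/\|s\|^2$ and decompose

$$\Phi=\Phi s\,s^\top/\|s\|^2+u\,(Ka)^\top+(I-uu^\top)\Phi K.$$

Given $(\Phi s,\xi)$, the vector $u$ is fixed and $Ka$ is a standard Gaussian on $s^\perp$. The last term is an independent standard Gaussian on $u^\perp\otimes s^\perp$. Hence, given $\mathcal G=(\Phi s,\xi,a)$, the law of $\Phi$ is invariant under $\Phi\mapsto\Phi O$ for every orthogonal $O$ fixing $s$ and $a$.

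**Part (a).** Put $d=\lceil10\ell\rceil\le11\ell$. Fix $m$, an index $i$ with $v_i\ne0$, and integers $2d\le g\le h\le p$. The case $h>p$ follows from $h=p$. Set

$$v=v_i/\|v_i\|,\qquad \Lambda=8h/g,\qquad \mathcal I=[p]\setminus(S\cup\{i\}).$$

We may assume $m\ge|S\cup\{i\}|+d$, since otherwise no admissible $W$ of size $g$ exists.

For a $d$-subset $J\subseteq\mathcal I$, let $\tilde w$ be the weights at size $m$ of the run protecting $U=S\cup\{i\}\cup J$. Define

$$E_J=\{x\in\mathbb R^J:x\perp a_J\},\qquad \tilde v=v-\frac{\langle a,v\rangle}{\|a_J\|^2}\,a_J,\qquad t_J=\frac{|\langle a,v\rangle|}{\|a_J\|}.$$

Then $\tilde v\perp E_J$ and $\|\tilde v\|^2=1+t_J^2$. The $d$-dimensional space $\mathbb R\tilde v\oplus E_J$ lies in $\mathbb R^U$ and is orthogonal to $s$ and $a$. Given $\mathcal G$, the projection of $\tilde w$ onto this space is therefore spherically symmetric.

Call $J$ *bad* if

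$$t_J>\Lambda\qquad\text{or}\qquad|\langle\tilde w,\tilde v\rangle|>\Lambda\|\mathrm{proj}_{E_J}\tilde w\|.$$

For $\omega$ uniform on the unit sphere of $\mathbb R^d$, the variable $1-\omega_1^2$ has law $\mathrm{Beta}(\frac{d-1}2,\frac12)$. This law stochastically dominates $\mathrm{Beta}(\frac{d-1}2,1)$, so $\mathbb P(1-\omega_1^2<t^2)\le t^{d-1}$. It follows that

$$\mathbb P(J\text{ is bad}\mid\mathcal G)\le\Lambda^{1-d}(1+t_J^2)^{(d-1)/2}.\tag{4}$$

This also holds when $t_J>\Lambda$, because the right side then exceeds one.

Let $P'$ consist of the $\min(h,|\mathcal I|)$ indices of $\mathcal I$ with largest $|a_j|$. It is determined by $\mathcal G$ and contains $P_h\setminus\{i\}$. The right side of (4) decreases in each $|a_j|$, $j\in J$. Its average over $d$-subsets of $P'$ is thus at most its average over $d$-subsets of $\mathcal I$. For fixed $J$, the variable $(1+t_J^2)^{-1}$ has law $\mathrm{Beta}(\frac d2,\frac12)$, so

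$$\mathbb E(1+t_J^2)^{(d-1)/2}=\frac{\mathrm B(\frac12,\frac12)}{\mathrm B(\frac d2,\frac12)}\le\frac{\pi d}2.$$

The expected number of bad subsets of $P'$ is therefore at most $\binom hd\Lambda^{1-d}\pi d/2$. We have $\binom hd/\binom{g-1}d\le(2h/g)^d$. By Markov's inequality, $P'$ contains $\binom{g-1}d$ or more bad subsets with probability at most

$$\tfrac{\pi d}{2}\,\Lambda\,4^{-d}\le4\pi p\,2^{-d}.$$

Summing over $(m,i,g,h)$ gives at most $4\pi p^5e^{-6\ell}\le\delta/4$.

Outside this exceptional event, take $W$ as in (a) with $|W|=g$. Some $d$-subset $J\subseteq W\setminus\{i\}$ is not bad. For this $J$ we have $U\subseteq A_m$, so $\tilde w=w^m$. Put $f=w^m-\kappa a$. Since $a$ is orthogonal to $\tilde v$ and to $E_J$,

$$|\langle f,v\rangle|\le|\langle f,\tilde v\rangle|+t_J\|f_J\|\le2\Lambda\|f_J\|\le2\Lambda\sqrt d\,\max_{j\in W}|f_j|.$$

As $\|v_i\|\le1$ and $16\sqrt{11}<54$, this proves (a).

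**Part (b).** If $k=1$ then $v_i=0$. Otherwise consider the $S$-protected run. The projection of its weights onto $\mathbb R^S\cap s^\perp$ is spherically symmetric, and has norm at most their distance from $s$. A coordinate of a uniform unit vector in dimension $k-1$ exceeds $t$ in magnitude with probability at most $2e^{-(k-1)t^2/2}$. Taking $t=C\sqrt{\ell/k}$ and summing over $(m,i)$ gives failure probability at most $\delta/4$. ∎

Part (a) is useful only when the survivors lie in some $P_h$ with $h$ not much larger than $m$. The next theorem provides this, by showing that IMP nearly follows the alignment heuristic until $n\,\mathrm{polylog}(p)$ features remain.

Let $\mathcal E$ be the event on which the conclusions of Lemmas 4 and 8 hold. If $n\ge C\ell$, then $\mathbb P(\mathcal E)\ge1-\delta$. For a sufficiently small absolute constant $\eta>0$, set

$$\varepsilon=\frac{\eta^2}{\ell^2},\qquad \tau=648\sqrt{\ell\varepsilon},\qquad m_1=\lceil\eta^{-6}n\ell^5\rceil.$$

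**Theorem 5 (Alignment).** Let $n\ge\max(k,C\ell)$ and $T\in[1,\infty]$. On $\mathcal E$, the following hold for every $m\in[m_1,p]$ with $S\subseteq A_m$, where $c$ is the $m$th largest of $|a_1|,\dots,|a_p|$.

(i) Every pruned index has $|a_j|\le c+3\tau$. Every surviving null index has $|a_j|\ge c-2\tau$ and belongs to $P_{2m}$.

(ii) $G_{A_m}\succeq\frac m4I$.

(iii) Some positive multiple $\hat w$ of $w^m$ satisfies $|\langle\hat w-a,v_i\rangle|\le\tau$ for all $i\in A_m$, and $|\langle\hat w,s\rangle|\le2\sqrt n\|s\|$.

*Proof.* In this proof, $C$ and the constants in $O(\cdot)$ do not depend on $\eta$. We take $\eta$ small enough that $4\tau\le\ell^{-1/2}$, and decrease it further where needed. Write

$$H_m(z)=\max_{|A|=m}\sum_{j\in A}(\phi_j^\top z)^2,\qquad N(z,t)=\#\{j\in[p]:|\phi_j^\top z|\ge t\}.$$

**Preliminary estimates.** For $m\ge m_1$ we have $\sqrt{n\ell/m}\le\eta\varepsilon$. In particular $k$, $n$ and $\ell$ are at most $\eta\varepsilon m$. By (G1) and (G4), every unit vector $z$ satisfies

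$$H_m(z)\le Cm\ell,\qquad|H_m(z)-H_m(u)|\le C\eta\varepsilon m.\tag{5}$$

Since $N(u,c)\ge m>N(u,t)$ for all $t>c$, (G3) gives $pQ(c)=m(1+O(\eta\varepsilon))$. As $Q(c)\le e^{-c^2/2}$, we get $c\le\sqrt{2\ell}$ and $(c+1)\tau\le C\eta$.

The Mills ratio bounds state that $\frac12\le-(\log Q)'(t)\le t+1$ for $t>0$. With (G3) they give, for unit $z$ and $|t|\le\ell^{-1/2}$,

$$pQ(c+t)\ \text{ and }\ N(z,c+t)\ \text{ are both }\ m\big(1+O((c+1)|t|+\eta\varepsilon)\big).\tag{6}$$

Because $\varepsilon\le\tau\le1$, they also give

$$N(u,c+\tau)\le m\,(e^{-\tau/2}+C\eta\varepsilon)<m-k.\tag{7}$$

**The induction.** Define

$$R_m=\min\{z^\top G_{A_m}z:u^\top z=1\},\qquad D_m=H_m(u)-R_m.$$

We prove the following by downward induction on $m$, for as long as $m\ge m_1$ and $S\subseteq A_m$:

$$D_m\le\varepsilon m,\qquad |a_j|\le|a_i|+2\tau\quad\text{for all } j\notin A_m,\ i\in A_m\setminus S.\tag{8}$$

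At $m=p$ the second claim is vacuous. The first follows from (5), since $R_p=H_p(z)$ for some $z$ with $\|z\|\ge1$.

Assume (8) at $m$, and abbreviate $A=A_m$, $G=G_A$ and $R=R_m$. We deduce (i)–(iii) at $m$, and then (8) at $m-1$.

**Proof of (i).** By (7), some surviving null index has $|a_i|<c+\tau$. So (8) gives $|a_j|\le c+3\tau$ for all $j\notin A$.

If a surviving null index has $|a_i|<c$, then some index with $|a_j|\ge c$ has been pruned, and (8) gives $|a_i|\ge c-2\tau$. Finally, $N(u,c-2\tau)\le2m$ by (6), so $A\setminus S\subseteq P_{2m}$.

**Proof of (ii).** For a unit vector $z$, let

$$B=\{\phi:|\phi^\top u|\ge c+4\tau,\ |\phi^\top z|\ge1\}.$$

Šidák's inequality [13] states that two symmetric slabs are non-negatively correlated under the standard Gaussian measure $\mu$. The same then holds for their complements. So (6) gives

$$p\,\mu(B)\ge pQ(c+4\tau)Q(1)\ge0.31(1-C\eta)m.$$

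By (G3), at least $m/4$ columns lie in $B$. By (i), all of them survive. Hence $z^\top Gz\ge m/4$.

**Proof of (iii).** From now on let $z=RG^{-1}u$, the minimiser defining $R=1/(u^\top G^{-1}u)$. Write $z=u+\theta$ with $\theta\perp u$, and put $r=\Phi^\top z$. Since $\theta^\top Gz=0$, we have $\|a_A\|^2=R+\theta^\top G\theta$. Consequently

$$\|r_A\|^2=R\le Cm\ell,\qquad\|r_A-a_A\|^2=\theta^\top G\theta\le D_m\le\varepsilon m,\qquad\|\theta\|^2\le4\varepsilon.$$

Let $\hat w=Rw^m/\|y\|$. By (2), $\hat w_A=\Phi_A^\top(I-e^{-TG/n})z$. Using (ii), $m/n\ge\eta^{-6}\ell^5$ and $m\le e^\ell$, we obtain

$$\|\hat w_A-r_A\|\le e^{-m/(4n)}\sqrt R\le\eta\varepsilon/\ell.\tag{9}$$

Thus $\|\hat w_A-a_A\|^2\le2\varepsilon m$. The set

$$W=\{j\in A\setminus S:|\hat w_j-a_j|\le3\sqrt\varepsilon\}$$

therefore has at least $m-k-2m/9\ge m/2$ elements. Lemma 4(a), with $h=2m$ and $\kappa=\|y\|/R$, gives $|\langle\hat w-a,v_i\rangle|\le\tau$ for all $i\in A$. Also, (G2) gives $|\langle\hat w,s\rangle|\le\|\Phi s\|\|z\|\le2\sqrt n\|s\|$.

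**The next round.** Let $j$ be the index pruned from $A$, and suppose it is null. For $i\in A\setminus S$, (iii) gives

$$|a_j|\le|\hat w_j|+\tau\le|\hat w_i|+\tau\le|a_i|+2\tau.$$

This is the second claim of (8) at $m-1$. It remains to bound $D_{m-1}$.

Let $\rho=\min_{i\in A}|r_i|$, so that $\rho^2\le C\ell$. By (9), $|r_j|\le\rho+2\eta\varepsilon/\ell$. By (ii) and (G1), $\chi:=\phi_j^\top G^{-1}\phi_j\le Cn/m$. The Sherman–Morrison formula gives

$$\frac1{R_{m-1}}=\frac1R+\frac{r_j^2}{R^2(1-\chi)},\qquad\text{so}\qquad R-R_{m-1}\le\frac{r_j^2}{1-\chi}\le\rho^2+\varepsilon.$$

Since $H_{m-1}(u)=H_m(u)-c^2$,

$$D_{m-1}\le D_m+\rho^2-c^2+\varepsilon.\tag{10}$$

If $\rho^2\le c^2-2\varepsilon$, then (10) gives $D_{m-1}\le\varepsilon(m-1)$, as required.

Suppose instead that $\rho^2>c^2-2\varepsilon$. We show that $D_m$ is then much smaller than $\varepsilon m$. Put

$$\bar c=\sqrt{(c^2-2\varepsilon)_+}\le\rho,\qquad\zeta=c-\bar c,\qquad V=\{i\notin A:|r_i|\ge\bar c\}.$$

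We have $\zeta^2\le c\zeta\le2\varepsilon$ and $m+|V|=N(z/\|z\|,\bar c/\|z\|)$. Moreover,

$$0\le c-\bar c/\|z\|\le\zeta+c\|\theta\|^2\le\ell^{-1/2}.$$

So (6) yields

$$\nu:=|V|+n\le Cm\big((c+1)\zeta+(c+1)^2\|\theta\|^2+\eta\varepsilon\big).$$

For $i\in V$, part (i) gives $0\le|r_i|-\bar c\le4\tau+|\phi_i^\top\theta|$. By (G1),

$$\sum_{i\in V}(|r_i|-\bar c)^2\le C|V|\tau^2+C(n+|V|\ell)\varepsilon\le C\nu\tau^2.$$

Together with Cauchy–Schwarz, this gives

$$H_m(z)\le m\bar c^2+\sum_{i=1}^p(r_i^2-\bar c^2)_+=R+\sum_{i\in V}(r_i^2-\bar c^2)\le R+C\nu\tau(c+\tau).$$

We now insert the bound on $\nu$. We have $\tau(c+\tau)\le C\eta$ and $(c+1)^2\|\theta\|^2\le2c^2\|\theta\|^2+8\varepsilon$. Since $\ell\sqrt\varepsilon=\eta$, we also have

$$(c+1)\zeta\tau(c+\tau)=(c+1)\tau\cdot c\zeta+(c+1)\zeta\cdot\tau^2\le C\eta\varepsilon+C\sqrt\varepsilon\,\ell\varepsilon\le C\eta\varepsilon.$$

Therefore

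$$H_m(z)\le R+C\eta m\big(\varepsilon+c^2\|\theta\|^2\big).$$

In the other direction, (5) and $H_m(u)\ge mc^2$ give

$$H_m(z)=(1+\|\theta\|^2)\,H_m(z/\|z\|)\ge H_m(u)+mc^2\|\theta\|^2-C\eta\varepsilon m.$$

For small $\eta$, the last two displays imply $D_m\le C\eta\varepsilon m$. Then (10) gives $D_{m-1}\le C\eta\varepsilon m+C\ell\le\varepsilon(m-1)$. This completes the induction. ∎

From here on $\eta$ is fixed and absorbed into $C$.

## 4 Support Recovery with IMP

We can now prove the main result. It assumes nothing about the rank or the eigenvalues of $\Sigma$.

**Theorem 6 (Sparse estimation with overparameterised IMP).** There is an absolute constant $C_0$ with the following property. Let $\Phi$ have independent $N(0,1)$ entries, and let $|s_i|\ge\gamma>0$ for all $i\in S$. Run Algorithm 1 with $T\in[2\log n,\infty]$ and $q\le p-k$. Suppose that

$$n\ge C_0\,\frac{\|s\|^2}{\gamma^2}\,\ell^{14}\qquad\text{and}\qquad T\sigma^2\le\frac{k\gamma^2}{C_0\,\ell^6},\tag{11}$$

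where $T\sigma^2$ is read as $0$ when $\sigma=0$. Then, with probability at least $1-\delta$:

(i) No false exclusion occurs: for every $i\in S$, $\hat s_i$ is non-zero and has the sign of $s_i$.

(ii) If $q=p-k$, the support of $\hat s$ is exactly $S$, and

$$\|\hat s-s\|\le C\sigma\sqrt{k\ell/n}+2e^{-T/4}\|s\|.$$

In particular, $\hat s=s$ when $q=p-k$, $\sigma=0$ and $T=\infty$.

*Proof.* We work on $\mathcal E$. Note that $\|s\|^2\ge k\gamma^2$, so $n\ge C_0k\ell^{14}$ and $T\ge1$.

Fix $m\ge k$ with $S\subseteq A:=A_m$, and write $w=w^m$. We will find $\rho>0$ such that

$$\operatorname{sign}(s_i)\,w_i>\rho\ \text{ for all } i\in S,\qquad\min_{j\in A\setminus S}|w_j|\le\rho\ \text{ if } m>k.\tag{12}$$

When $m>k$, this makes the next pruned index null. So (i) follows by induction from $m=p$.

By (G1), there is an absolute constant $C_1$ such that, with $m_0=n/(C_1\ell)$, every set of fewer than $m_0$ columns has least singular value at least $\sqrt n/2$. For large $C_0$ we have $m_0\ge\max(4k,44\ell)$.

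**Rounds with $m\ge m_0$.** Put

$$x=\Phi s,\qquad F_A=F(G_A),\qquad b=x^\top F_Ax/\|s\|^2.$$

The inequality $1-e^{-t}\ge t/(1+t)$ and $T\ge1$ give $F(t)\ge1/(t+n)$ for $t>0$. The vector $x$ lies in the range of $G_A$, and $\|G_A\|+n\le Cm\ell$ by (G1). With (G2), this gives

$$b\ge\frac n{Cm\ell}.$$

Next we bound the effect of the noise. If $m\ge m_1$, then $\|F_A\|\le4/m$ by Theorem 5(ii). If $m<m_1$, then $\|F_A\|\le T/n\le CT\ell^5/m$. By (G2) and (11), in both cases

$$\frac{\xi^\top F_A\xi}{x^\top F_Ax}\le\frac{C\ell^6\,T\sigma^2}{\|s\|^2}\le\frac14.$$

We apply Cauchy–Schwarz to the quadratic form of $F_A$, and use $F_AG_AF_A\preceq F_A$, to obtain

$$\langle w,s\rangle=x^\top F_Ay\ge\tfrac12b\|s\|^2,\qquad\|w\|^2\le y^\top F_Ay\le\tfrac94b\|s\|^2.$$

Take $\rho=3\|s\|\sqrt{b/m}$. At most $m/4$ weights exceed $\rho$ in magnitude. Hence $W=\{j\in A\setminus S:|w_j|\le\rho\}$ has at least $m/2$ elements.

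We claim that $W\subseteq P_h$ for $h=2\max(m,m_1)$. If $p\ge m_1$, this follows from Theorem 5(i) at size $\max(m,m_1)$, because the surviving sets are nested. If $p<m_1$, then $P_h$ contains every null index.

Since $h/|W|\le C\ell^6$, Lemma 4(a) with $\kappa=0$ and identity (3) give

$$\operatorname{sign}(s_i)\,w_i\ge\tfrac12b\gamma-C\ell^{13/2}\rho\qquad(i\in S).$$

Finally,

$$\frac{b\gamma}\rho=\frac{\gamma\sqrt{bm}}{3\|s\|}\ge\frac\gamma{C\|s\|}\sqrt{\frac n\ell}\ge\frac{\sqrt{C_0}}C\,\ell^{13/2}.$$

So (12) holds when $C_0$ is large.

**Rounds with $m<m_0$.** The least-squares solution on $A$ is $\bar w=s+\Phi_A^+\xi$. By (G2) and (11), $\|\bar w-s\|\le C\sigma\le\|s\|$. Since $w_A=(I-e^{-T\Phi_A^\top\Phi_A/n})\bar w_A$,

$$\|w-\bar w\|\le2e^{-T/4}\|s\|\le2\|s\|/\sqrt n.$$

For $i\in S$, identity (3), Lemma 4(b) and (11) give

$$|w_i-s_i|\le\Big(C\sqrt{\frac\ell k}+\frac{|s_i|}{\|s\|}\Big)\|w-s\|\le\frac{C|s_i|}\gamma\sqrt{\frac\ell k}\Big(\sigma+\frac{\|s\|}{\sqrt n}\Big)\le\frac{|s_i|}2.$$

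Suppose that $V=A\setminus S$ is non-empty. Block inversion gives

$$\bar w_V=(\Phi_V^\top\Pi_S^\perp\Phi_V)^{-1}\Phi_V^\top\Pi_S^\perp\xi.$$

The inverse here is a principal sub-matrix of $(\Phi_A^\top\Phi_A)^{-1}$, so its norm is at most $4/n$. By (G2), $\|\bar w_V\|\le C\sigma\sqrt{|V|\ell/n}$. Using $n\ge k$ and (11), some $j\in V$ satisfies

$$|w_j|\le C\sigma\sqrt{\ell/n}+2\|s\|/\sqrt n\le\gamma/3.$$

So (12) holds with $\rho=\gamma/3$. This proves (i).

If $q=p-k$, the final set is $A=S$. Then $\|\bar w-s\|\le\frac4n\|\Phi_S^\top\xi\|\le C\sigma\sqrt{k\ell/n}$ by (G2). Adding the bound on $\|w-\bar w\|$ proves (ii). ∎

For entries of comparable size, $\|s\|^2/\gamma^2=O(k)$, so $k\,\mathrm{polylog}(p)$ samples suffice. At that sample size, and with $T=2\log n$, the noise condition is also optimal up to logarithms. Indeed, with Gaussian noise even maximum likelihood needs $n\gamma^2\gtrsim\sigma^2\log(p-k)$ [7].

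The factor $T$ in (11) is needed only in the rounds with $m_0\le m<m_1$. It can therefore be dropped if $q\le p-m_1$, which allows noise and $T=\infty$ together in that range.

For entries of unequal size, $\|s\|^2/\gamma^2$ can be much larger than $k$. This dependence is a property of IMP, even without noise.

**Proposition 7 (Necessity).** Let $\gamma=\min_{i\in S}|s_i|$, $n\ge\max(k,C\ell)$ and $T\in[1,\infty]$. Suppose that $L:=\log(p/(3m_1))>0$ and $q>p-m_1$. If

$$n\le\frac{\|s\|^2}{4\gamma^2}\,L,$$

then $\mathbb P(S\subseteq A_{p-q})\le\delta+Q(0.4\sqrt L-2)$.

*Proof.* Fix $i$ with $|s_i|=\gamma$. Suppose that $\mathcal E$ holds and $S\subseteq A_{p-q}$, and apply Theorem 5 at $m=m_1$. By (6), $Q(c)\le2m_1/p$. Integrating the Gaussian density over $[c,c+1]$ gives $Q(c)\ge\frac23e^{-(c+1)^2/2}$. Hence $c\ge\sqrt{2L}-1$.

The index $j$ pruned in this round is null. So Theorem 5 and (3) give

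$$c-3\tau\le|\hat w_j|\le|\hat w_i|\le|\langle a,v_i\rangle|+\tau+2\sqrt n\,\gamma/\|s\|.$$

The last term is at most $\sqrt L$, and $4\tau\le1$. Therefore $|\langle a,v_i\rangle|\ge0.4\sqrt L-2$. By the proof of Lemma 4, $\langle a,v_i\rangle$ is a centred Gaussian with variance at most one. ∎

## 5 Discussion

For highly overparameterised Gaussian features and noise within (11), the sample complexity of Algorithm 1 is $\|s\|^2/\gamma^2$ up to logarithmic factors. IMP first follows the alignment heuristic, which confines the null survivors to a set of $n\,\mathrm{polylog}(p)$ features. Rotation invariance then controls the remaining rounds, including those near the interpolation threshold $m=n$.

Several cases remain open. For $n<p$, we do not prove exact recovery with noise and $T=\infty$ together, or at noise levels above (11). The exponent $14$ is unlikely to be sharp. Lemma 4 relies on Gaussian features, and Theorem 5 relies on removing one weight per round. Extending them to other features and to proportional pruning would bring the analysis closer to the use of IMP in neural networks.

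## Appendix A: Gaussian Concentration

**Lemma 8.** If $n\ge C\ell$, then the following hold together with probability at least $1-\delta/2$.

**(G1)** For all non-empty $W\subseteq[p]$ and $x\in\mathbb R^W$,

$$\big|\,\|\Phi_Wx\|-\sqrt n\,\|x\|\,\big|\le C\sqrt{|W|\ell}\,\|x\|.$$

**(G2)** We have $\|\xi\|\le C\sigma\sqrt n$ and $\frac12\sqrt n\|s\|\le\|\Phi s\|\le\frac32\sqrt n\|s\|$. Moreover, $|\phi_j^\top\xi|\le C\sigma\sqrt{n\ell}$ for all $j$, and $|\phi_j^\top\Pi_S^\perp\xi|\le C\sigma\sqrt{n\ell}$ for all null $j$.

**(G3)** Let $\mu$ be the standard Gaussian measure on $\mathbb R^n$. For every set $B=\{\phi:|\phi^\top z|\ge t,\ |\phi^\top z'|\ge t'\}$,

$$\Big|\sqrt{\#\{j:\phi_j\in B\}}-\sqrt{p\,\mu(B)}\Big|\le C\sqrt{n\ell}.$$

**(G4)** For all $m\in[p]$ and all unit vectors $z,z'$, with $H_m$ as in Section 3,

$$\big|\sqrt{H_m(z)}-\sqrt{H_m(z')}\big|\le C\sqrt n.$$

*Proof.* We choose the constants so that each item fails with probability at most $\delta/8$.

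(G1) For a fixed $W$, the Gaussian singular value bounds [5, Theorem II.13] state that, with probability at least $1-2e^{-t^2/2}$,

$$\sup_{\|x\|=1}\big|\,\|\Phi_Wx\|-\sqrt n\,\big|\le\sqrt{|W|}+t.\tag{13}$$

Take $t=C\sqrt{|W|\ell}$ and sum over $W$, using that there are at most $p^d$ sets of size $d$.

(G2) For $\sigma>0$, sub-Gaussianity gives $\mathbb E\exp(\xi_i^2/4\sigma^2)\le\sqrt2$, and Markov's inequality bounds $\|\xi\|$. The vector $\Phi s/\|s\|$ is a standard Gaussian, so (13) for one column bounds its norm. Each remaining inner product is conditionally a centred Gaussian with variance at most $\|\xi\|^2$. A union bound over $j$ finishes this item.

(G3) Let $\mu_p$ be the empirical measure of the columns, and $\mathsf S$ the shatter coefficient of the class of sets $B$ on $2p$ points. The Vapnik–Chervonenkis relative deviation inequalities [3, Theorem 5.1] state that, with probability at least $1-2\delta'$, every $B$ satisfies

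$$|\mu_p(B)-\mu(B)|\le2\sqrt{\max\{\mu_p(B),\mu(B)\}\,\frac{\log\mathsf S+\log(4/\delta')}p}.$$

Each $B$ is a fixed Boolean combination of four half-spaces, so Sauer's lemma gives $\mathsf S\le(2p+1)^{4(n+1)}$. Take $\delta'=\delta/16$ and divide by $\sqrt{\mu_p(B)}+\sqrt{\mu(B)}$ whenever this is non-zero.

(G4) Let $f$ be a norm on $\mathbb R^p$ bounded by the Euclidean norm, and let $g\sim N(0,I_p)$. The Chevet–Gordon inequalities [9] state that

$$\mathbb Ef(g)-\sqrt n\le\mathbb E\min_{\|z\|=1}f(\Phi^\top z)\le\mathbb E\max_{\|z\|=1}f(\Phi^\top z)\le\mathbb Ef(g)+\sqrt n.$$

The minimum and maximum are $1$-Lipschitz in $\Phi$ for the Frobenius norm. So each deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$. Apply this to $f(x)=\max_{|A|=m}\|x_A\|$ with $t=\sqrt n$, and sum over $m$. ∎

## References

[1] S. Ament and C. Gomes. On the optimality of backward regression: sparse recovery and subset selection. ICASSP, 2021. arXiv:2106.03235.

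[2] M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory* 57, 2011.

[3] S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9, 2005.

[4] C. Couvreur and Y. Bresler. On the optimality of the backward greedy algorithm for the subset selection problem. *SIAM J. Matrix Anal. Appl.* 21, 2000.

[5] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

[6] B. Elesedy, V. Kanade and Y. W. Teh. Lottery tickets in linear models: an analysis of iterative magnitude pruning. arXiv:2007.08243, 2020.

[7] A. Fletcher, S. Rangan and V. Goyal. Necessary and sufficient conditions for sparsity pattern recovery. *IEEE Trans. Inf. Theory* 55, 2009.

[8] J. Frankle and M. Carbin. The lottery ticket hypothesis: finding sparse, trainable neural networks. ICLR, 2019.

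[9] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50, 1985.

[10] I. Guyon, J. Weston, S. Barnhill and V. Vapnik. Gene selection for cancer classification using support vector machines. *Machine Learning* 46, 2002.

[11] E. Malach, G. Yehudai, S. Shalev-Shwartz and O. Shamir. Proving the lottery ticket hypothesis: pruning is all you need. ICML, 2020.

[12] M. Rudelson and R. Vershynin. Delocalization of eigenvectors of random matrices with independent entries. *Duke Math. J.* 164, 2015.

[13] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* 62, 1967.

[14] J. Tropp and A. Gilbert. Signal recovery from random measurements via orthogonal matching pursuit. *IEEE Trans. Inf. Theory* 53, 2007.

[15] M. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inf. Theory* 55, 2009.

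[16] X. Wang, C. Leng and D. Dunson. On the consistency theory of high dimensional variable screening. NeurIPS, 2015. arXiv:1502.06895.

[17] Y. Xie, B. Shi, H. Schaeffer and R. Ward. SHRIMP: sparser random feature models via iterative magnitude pruning. arXiv:2112.04002, 2021.
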